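# Planted Teachers: Bayes-Optimal Inference in Undirected Models with Gaussian or Haar Couplings

Claude

*Autonomous unpublished manuscript*

## Abstract

We study Bayes-optimal inference when the signal is drawn from an undirected model, such as a Boltzmann machine or an analysis prior, whose normalization depends on its random matrices. The models have finitely many variables of norm $O(\sqrt N)$, approximately exchangeable sites, and independent Gaussian or Haar couplings on an arbitrary graph. We assume neither convexity, nor high temperature, nor replica symmetry.

We prove that such a teacher can be replaced by a planted one. Its sites are drawn independently from the marginals of a pure state, and each matrix then receives a rank-one tilt. The two teachers have asymptotically the same mutual information per coordinate, for every Lipschitz measurement with additive Gaussian noise. For Gaussian couplings and bounded coordinates, we deduce a variational formula for denoising. It has the Tree-AMP form with different teacher marginals, and this change is necessary. The law of the marginals is an input, which we do not compute.

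## 1 Introduction

The theory of Bayes-optimal inference in high dimension is largely a theory of Bayesian networks. A signal is drawn from a separable prior and passed through random matrices and channels, each normalized on its own. The mutual information is then the minimum of a low-dimensional potential. This is proved for generalized linear models with Gaussian weights (Barbier et al., 2019) and their multi-layer versions (Gabrié et al., 2018; Chen and Xia, 2021). Reeves (2017) conjectured it for trees with orthogonally invariant weights.

Many useful priors are not Bayesian networks. Analysis priors penalize a linear transform of the signal, and Boltzmann machines couple it symmetrically to hidden units (Tramel et al., 2016). The Tree-AMP formalism of Baker et al. (2020) allows such *undirected teachers*. It proposes to summarize the teacher by its second moments and then to use the usual potential. Its authors ask when this heuristic derivation is exact, and when overlaps are the right order parameters.

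The difficulty is the teacher's partition function. It depends on the random matrices, so the prior is itself a spin glass. When its quenched and annealed free energies agree, one can draw the signal first and the matrices second, which is known as quiet planting (Achlioptas and Coja-Oghlan, 2008; Krzakala and Zdeborová, 2009). At low temperature this argument fails.

We show that quiet planting holds at every temperature if one plants *the deviation of the signal from the mean of its pure state*. The result covers approximately exchangeable teachers of norm $O(\sqrt N)$, with Gaussian or Haar couplings. For all Lipschitz measurements with additive Gaussian noise, the glassy structure of such a teacher affects the mutual information only through the one-site marginals of a pure state.

Section 2 defines the undirected and planted teachers. Section 3 states their equivalence and derives the denoising formula for Gaussian couplings and bounded coordinates. Section 4 shows on restricted Boltzmann machines that second moments alone give a wrong answer. The proofs are in the appendices.

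## 2 Undirected and planted teachers

### 2.1 Model settings

We write $|\cdot|$ for the Euclidean or Frobenius norm, $\|\cdot\|$ for the operator norm, and $\mathcal N$ for the standard Gaussian law. Every "noise" is an independent standard Gaussian vector.

**Variables and links.** Fix a finite set $V$ of variables $x_a\in\mathbb R^{N_a}$, with $N_a/N\to\alpha_a\in(0,\infty)$, and let $x=(x_a)_{a\in V}$. Fix a finite list of links $e=(a,b)$ with strengths $\beta_e\ge0$. Cycles and links with $a=b$ are allowed. Each link carries an independent $N_a\times N_b$ matrix $W_e$, of one of two kinds:

- *Gaussian*: the entries are independent, centered Gaussians of variance $1/N$.
- *Haar*: $N_a=N_b$ and $W_e$ is uniform on $SO(N_a)$.

Let $\gamma$ be the law of $W=(W_e)$. The teacher draws $W\sim\gamma$ and then

$$
p(dx\mid W)=\frac{e^{H_W(x)}}{Z(W)}\,p_0(dx),\qquad H_W(x)=\sum_{e=(a,b)}\beta_e\langle x_a,W_ex_b\rangle. \tag{1}
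$$

**Separable factors.** The probability measure $p_0$ collects the other factors. The coordinates of $x$ are partitioned into *sites* $i$, each containing at most one coordinate of each variable. We write $x_{(i)}$ for the vector at site $i$. Two sites have the same *type* if they meet the same variables.

**Assumption 1.** There is a constant $K$ such that $p_0$ is supported on $\{|x|^2\le KN\}$.

**Assumption 2.** For every $\eta>0$ there is an integer $\ell$ with the following property. For large $N$, the sites can be split into at most $\ell$ classes, each of a single type, such that $\sigma_\#p_0\le e^{\eta N}p_0$ for every class-preserving permutation $\sigma$ of the sites.

Assumption 2 holds for identical separable factors restricted to a ball. These may be discrete or continuous, and they may tie variables together, as an activation function does.

**Measurements.** The student knows the model and $W$, and observes

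$$
y=\varphi(x)+\text{noise}. \tag{2}
$$

The map $\varphi$ takes values in any Euclidean space. We call it *$L$-admissible* if it is $L$-Lipschitz and $|\varphi|\le L\sqrt N$. Any Lipschitz map on the ball of Assumption 1 becomes admissible after centering it and composing it with the projection onto the ball. This covers denoising, noisy inpainting, noisy phase retrieval and compressed sensing with any matrix of bounded norm, and spiked matrices. A known random $\varphi$, independent of $(W,x)$, is handled by conditioning.

**Example 1 (Boltzmann machines).** Take $x_a\in\{\pm1\}^{N_a}$, bounded biases and Gaussian links. One link gives a restricted Boltzmann machine, a chain gives a deep one, and a link $(a,a)$ gives the Sherrington–Kirkpatrick model. Assumption 2 follows by binning the biases.

**Example 2 (Orthogonally invariant linear channels).** Consider the factor $\exp(-|x_a-\Omega x_b|^2/2\Delta)$ with $\Delta>0$. Here $\Omega=U_1\Sigma U_2^\top$, where $U_1,U_2$ are independent uniform rotations and $\Sigma$ is rectangular diagonal with bounded entries.

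With $w=(U_1^\top x_a,U_2^\top x_b)$, the factor equals $\exp(-\langle w,Bw\rangle/2)$. The matrix $B$ has blocks of size at most two, each depending on at most one singular value. For a constant $\kappa\ge\|B\|+1$, the factor therefore equals

$$
e^{-\kappa(|x_a|^2+|x_b|^2)/2}\;\mathbb E_g\,e^{\langle x_a,U_1g_1\rangle+\langle x_b,U_2g_2\rangle},
$$

where $g=(g_1,g_2)$ is centered Gaussian with covariance $\kappa I-B$. The channel thus consists of two auxiliary variables and two Haar links. Restricting $g$ to a large ball multiplies the law of $x$ by $1+O(e^{-N})$. Assumption 2 then follows by taking the blocks as sites and binning the singular values.

**Example 3 (Analysis priors).** Combining Example 2 with separable factors gives the undirected Tree-AMP models built from these two kinds of factors, restricted to a ball. One instance is the sparse gradient prior of Baker et al. (2020), with an orthogonally invariant operator in place of the gradient and with channel noise $\Delta>0$.

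### 2.2 Teacher marginals

We select a pure state by revealing a little information. Fix $\varepsilon\in(0,1]$, draw $t$ uniformly from $[\varepsilon,2\varepsilon]$, and set

$$
y_0=\sqrt t\,x+\text{noise},\qquad D=(W,t,y_0).
$$

Let $\mu$ be the law of $x$ given $D$. The *teacher marginals* $\boldsymbol\mu=(\mu_i)$ are its one-site marginals. We also put

$$
m=\mathbb E_\mu x,\qquad u=x-m,\qquad v_a=\frac1N\,\mathbb E_\mu|u_a|^2.
$$

Both $m$ and $v$ are functions of $\boldsymbol\mu$, which does not depend on the measurement. The side information is cheap:

$$
0\le I(x;y\mid W)-I(x;y\mid D)=I(y_0;y\mid W,t)\le I(y_0;x\mid W,t)\le K\varepsilon N. \tag{3}
$$

### 2.3 The planted teacher

For a vector $u$, define

$$
\gamma_u(dW)=e^{H_W(u)-A(u)}\gamma(dW),\qquad A(u)=\ln\mathbb E_\gamma\,e^{H_W(u)}.
$$

Under $\gamma_u$ the links are independent. A Gaussian link is shifted by $\beta_eu_au_b^\top/N$. A Haar link is biased towards aligning $W_eu_b$ with $u_a$.

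Given $\boldsymbol\mu$, the *planted teacher* is the Bayesian network

$$
\tilde x\sim\bigotimes_i\mu_i,\qquad \tilde W\sim\gamma_{\tilde x-m},\qquad \tilde y=\varphi(\tilde x)+\text{noise}. \tag{4}
$$

Its student knows $\boldsymbol\mu$, $\tilde W$ and $\tilde y$. The only normalization left is $A(u)$, an explicit function of the norms $|u_a|$.

## 3 Mutual information and free entropy

### 3.1 Reduction to the planted teacher

**Theorem 1.** *Under Assumptions 1 and 2, fix $\varepsilon\in(0,1]$ and $L$. As $N\to\infty$,*

$$
\sup_\varphi\big|I(x;y\mid D)-I(\tilde x;\tilde y\mid\tilde W,\boldsymbol\mu)\big|=o(N), \tag{5}
$$

*where the supremum is over $L$-admissible maps. Consequently,*

$$
\limsup_{N\to\infty}\ \sup_\varphi\ \frac1N\big|I(x;y\mid W)-I(\tilde x;\tilde y\mid\tilde W,\boldsymbol\mu)\big|\le K\varepsilon. \tag{6}
$$

*Moreover, the planting is quiet:*

$$
\mathbb E\,\mathrm{KL}\big[\mathrm{law}(\tilde W\mid\boldsymbol\mu)\,\Vert\,\gamma\big]=o(N). \tag{7}
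$$

**Corollary 2 (MMSE).** *In the same setting, let $\varphi_0,\varphi$ be $L$-admissible and take the measurement map $(\varphi_0,\sqrt\lambda\,\varphi)$. Let $\mathrm{mmse}(\lambda)$ be the minimal mean-squared error for estimating $\varphi(x)$ from $(W,y)$, divided by $N$. Let $\widetilde{\mathrm{mmse}}(\lambda)$ be its planted counterpart. For every $T<\infty$,*

$$
\limsup_{N\to\infty}\int_0^T\big(\mathrm{mmse}(\lambda)-\widetilde{\mathrm{mmse}}(\lambda)\big)^2d\lambda\le8L^2K\varepsilon.
$$

*Proof.* Let $f,g$ be the two informations divided by $N$, as functions of $\lambda$. They are concave, and their derivatives are half the errors (Guo et al., 2005), so they lie in $[0,L^2/2]$. Integration by parts gives $\int_0^T(f'-g')^2\le2L^2\sup|f-g|$. Now apply (6). ∎

**Proofs.** Appendix A proves Theorem 1 in three stages.

1. Given many replicas from one pure state, the factor $1/Z$ has a small gradient in all but $O(N)$ directions of matrix space. A log-Sobolev inequality then bounds the information that the replicas carry about $W$.
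2. Exchangeability turns this into a bound on the divergence of $\mu$ from the product of its marginals. The bound matches the energy of $u$ minus $A(u)$.
3. The covariance of $\mu$ is small. We can therefore replace $W$ by a matrix independent of the discretized marginals without changing that energy. The resulting pair is close to (4) in relative entropy.

**Prior work.** Denoising of spin glass measures has been analyzed by planting at high temperature (El Alaoui et al., 2022; Ghio et al., 2024). Dell'Abate and Budzynski (2026) use the cavity method to study an inference problem whose prior breaks replica symmetry. Chen, Issa and Mourrat (2026) and Boursier and Mourrat (2026) compute free energies of non-convex Ising spin glasses. Those formulas concern the teacher's partition function, whereas the measurement here is generated from a Gibbs sample.

Several ideas in the proof are borrowed. Decorrelation by side information comes from Montanari (2008), and its Gaussian form from Eldan (2020) and El Alaoui and Montanari (2022). Stage 2 is a form of the Onsager correction of Thouless, Anderson and Palmer (1977). Stage 3 is inspired by the uniform concentration for orthogonal replicas of Subag (2018) and Chen, Panchenko and Subag (2023). The final continuity argument follows Polyanskiy and Wu (2016).

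### 3.2 Free entropy for Gaussian links

For $h\in\mathbb R_+^V$, let $I_i(h)$ be the mutual information between $x_{(i)}\sim\mu_i$ and its observation in Gaussian noise, where the coordinate from variable $a$ has signal-to-noise ratio $h_a$. Define

$$
\mathcal I(h)=\frac1N\sum_iI_i(h),\qquad \mathcal I^*(w)=\sup_{h\ge0}\Big\{\mathcal I(h)-\tfrac12\langle h,w\rangle\Big\},
$$

and the potential

$$
\Phi_\lambda(w)=\mathcal I^*(w)+\frac12\langle\lambda,w\rangle-\frac12\sum_{e=(a,b)}\beta_e^2\,(v_a-w_a)(v_b-w_b). \tag{8}
$$

**Theorem 3.** *Suppose that Assumptions 1 and 2 hold, that all links are Gaussian, and that the coordinates of $x$ are uniformly bounded. Fix $\varepsilon\in(0,1]$ and $\lambda\in\mathbb R_+^V$, and let $y_a=\sqrt{\lambda_a}\,x_a+\text{noise}$. Then*

$$
\frac1NI(x;y\mid D)-\mathbb E\min_{0\le w\le v}\Phi_\lambda(w)\longrightarrow0.
$$

*The same expression gives $I(x;y\mid W)/N$ up to $K\varepsilon+o(1)$. Furthermore, $\min_{0\le w\le v}\Phi_0(w)\to0$ in $L^1$.*

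The proof is in Appendix B.

**Order parameters.** The potential has one order parameter per variable, the posterior variance $w_a$. Under the hypotheses of Theorem 3, overlaps are therefore the right order parameters for the student, even when the teacher breaks replica symmetry.

**Stability.** The last statement says that $w=v$ is asymptotically a global minimizer in the absence of data. This is a global version of the condition of Plefka (1982).

## 4 Example: restricted Boltzmann machines

Take visible units $x_1\in\{\pm1\}^{N_1}$, hidden units $x_2\in\{\pm1\}^{N_2}$, no biases, and one Gaussian link of strength $\beta$. Denoising the visible layer corresponds to $\lambda=(\lambda_1,0)$. Theorem 3 gives the mutual information at every $\beta$ in terms of the two histograms of magnetizations $m_{(i)}$.

The prescription of Baker et al. (2020, Section 3.2) tilts each teacher factor by $e^{-\hat\tau|x|^2/2}$. On binary units this leaves the marginals uniform, so that $v_a=\alpha_a$ in the limit. For uniform marginals,

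$$
\mathcal I(h)=\sum_a\alpha_a\Big(\frac{h_a}2-\frac{h_a^2}4\Big)+O(|h|^3),
$$

and hence

$$
\Phi_0(\alpha-r)=\frac{r_1^2}{4\alpha_1}+\frac{r_2^2}{4\alpha_2}-\frac{\beta^2}2r_1r_2+O(|r|^3).
$$

When $\beta^4\alpha_1\alpha_2>1$, this is negative for some small $r\ge0$. With uniform marginals, (8) would then predict a negative mutual information at small $\lambda_1$. Theorem 3 shows that the true marginals are polarized enough to remove this instability.

## 5 Discussion

**Modularity.** The planted teacher does not depend on the measurement. A prior satisfying our assumptions can therefore be converted once and then used with any admissible map.

**The marginals.** We do not determine the law of $\boldsymbol\mu$, nor prove that it converges. This is a question about the teacher alone. Auffinger and Jagannath (2019) describe closely related spin distributions for generic single-species models.

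**Haar links.** Theorem 1 reduces these models to a planted problem with independent sites. We do not evaluate that problem here. The explicit formula is proved only for Gaussian links.

**Other limits.** Noiseless linear channels, noiseless measurements, and deterministic analysis operators such as the gradient are not covered. We make no claim that expectation propagation attains the optimal error.

## Appendix A. Proof of Theorem 1

### A.1 Conventions and standard facts

Constants $C$ depend on the model, $L$ and $\varepsilon$. They do not depend on $N$, on $\varphi$, or on the parameters $k,\eta,\delta$ below. The limit $N\to\infty$ is always taken first.

We write $Y\approx Y'$ when $Y-Y'\to0$ in probability. The normalized quantities to which we apply this have bounded moments of all orders, because $|x|^2\le KN$ and $\|W_e\|$ has bounded moments. The convergence therefore holds in every $L^p$.

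We use the following facts. For (F1) and (F2) see Bakry et al. (2014) and Meckes (2019, Chapter 5).

**(F1) Tensorization.** The divergence of a law from a product measure is at most the sum, over components, of the expected divergence of that component given all the others.

**(F2) Log-Sobolev and transport inequalities.** If $\nu$ has density $f$ with respect to the centered Gaussian law of covariance $I/N$, its divergence from that law is at most $\frac1{2N}\mathbb E_\nu|\nabla\ln f|^2$. The same holds with constant $C/N$ for Haar measure on $SO(n)$ with $n\ge N/C$, and for a density $e^{-U}$ on an interval with $U''\ge N/C$. A product of these measures can be coupled with any $\nu$ at mean squared distance at most $C\,\mathrm{KL}/N$, where $\mathrm{KL}$ is the divergence of $\nu$ from the product.

**(F3) Marton's inequality (1986).** A law on $n$ sites can be coupled with a product law so that on average at most $\sqrt{n\,\mathrm{KL}/2}$ sites differ.

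**(F4) Corners of rotations.** For $n\ge2k+1$, the upper-left $k\times k$ corner $M$ of a Haar matrix in $SO(n)$ has density proportional to $\det(I-M^\top M)^{(n-2k-1)/2}$ on $\{\|M\|<1\}$ (Eaton, 1989). Every $W\in SO(n)$ with corner $M$ can be written as

$$
W=R\,B(M)\,R',\qquad B(M)=\begin{pmatrix}M&-(I-MM^\top)^{1/2}\\(I-M^\top M)^{1/2}&M^\top\end{pmatrix}\oplus I,
$$

where $R,R'$ are rotations fixing the first $k$ basis vectors. Indeed, by polar decomposition we can choose $R$ so that $R^{-1}W$ and $B(M)$ have the same first $k$ columns. This determines $R'$.

**Small balls.** Let $f$ be a probability density with respect to a measure $\varrho$. Suppose that $\ln f$ is $CkN$-Lipschitz and is constant on a set $O$ containing $w$. Integrating $f$ over the $r$-neighborhood $O^r$ gives

$$
\ln f(w)\le CkNr-\ln\varrho(O^r). \tag{9}
$$

Take $O=\{w\}$ and $r=1/k$ with $k\ge2$, in dimension at most $CN$. The usual volume bounds give

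$$
\ln f(w)\le CN\ln k+N|w|^2, \tag{10}
$$

both for the uniform law on a unit sphere and for the Gaussian law of covariance $I/N$.

**Link functions.** For $e=(a,b)$ define

$$
\begin{aligned}
\text{Gaussian:}\quad&s_e=\beta_ev_av_b,&&J_e=\tfrac12\beta_e^2v_av_b,\\
\text{Haar:}\quad&\alpha_as_e=\beta_e(v_av_b-s_e^2),\ \ s_e\ge0,&&J_e=-\tfrac{\alpha_a}2\ln\Big(1-\frac{s_e^2}{v_av_b}\Big),
\end{aligned}
$$

with $J_e=0$ if $v_av_b=0$. These are continuous in $v$. Uniformly over $|u|^2\le CN$,

$$
\frac{A(u)}N=\sum_e(\beta_es_e-J_e)+o(1),\qquad\text{evaluated at }v_a=|u_a|^2/N. \tag{11}
$$

For a Gaussian link this is exact. For a Haar link it is Laplace's method applied to (F4) with $k=1$.

**Lemma 4.** *Let $|u|^2,|u'|^2\le CN$. Then*

$$
|A(u)-A(u')|+\mathrm{KL}[\gamma_{u'}\Vert\gamma_u]\le C\sqrt N\,|u-u'|.
$$

*Any law $\nu$ can be coupled with $\gamma_u$ at mean distance at most $\omega(\mathrm{KL}[\nu\Vert\gamma_u]/N)$, where $\omega(s)=C(s^{1/2}+s^{1/4})$.*

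*Proof.* For a Gaussian link the first claim is an explicit computation. For a Haar link it follows because $H_W$ is $C\sqrt N$-Lipschitz on the ball, uniformly in $W$.

Under $\gamma_u$, a Haar link has the form $R\,B(\rho)\,R'$ in bases adapted to $u_a$ and $u_b$. The three factors are independent, $R$ and $R'$ are Haar, and $\rho$ has density proportional to $(1-\rho^2)^{(N_a-3)/2}e^{\beta_e|u_a||u_b|\rho}$. So $\gamma_u$ is the image of a product measure covered by (F2), under a map that is $\frac12$-Hölder in each $\rho$ and Lipschitz in the other arguments. Pull the density of $\nu$ back to this product, which preserves the divergence, and apply (F2). ∎

### A.2 Purity

**Lemma 5.**

1. *We have $\mathbb E|\mathrm{Cov}_\mu(x)|^2\le KN/\varepsilon$. Each moment of each coordinate of $u$ is bounded uniformly in $N$ and in the coordinate.*
2. *If $q$ is independent of $u$ given $D$, and $|q|^2/N$ has bounded moments, then $\langle q,u_a\rangle/N\approx0$. Also $|u_a|^2/N\approx v_a$.*
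3. *If $g$ is continuous and periodic in each coordinate, then, summing over sites of one type,*
$$
\frac1{N^2}\sum_{i,i'}\mathbb E\big|\mathrm{Cov}_\mu\big(g(x_{(i)}),g(x_{(i')})\big)\big|\longrightarrow0.
$$

*Proof.* (1) The derivative of $\mathbb E[|u|^2\mid t]$ in $t$ is $-\mathbb E[|\mathrm{Cov}_\mu(x)|^2\mid t]$ (El Alaoui and Montanari, 2022). Integrate over $[\varepsilon,2\varepsilon]$. For the moments, note that $u=\zeta-\mathbb E[\zeta\mid D]$, where $\zeta=x-y_0/\sqrt t$ is Gaussian with covariance $I/t$ given $t$.

(2) The conditional second moment of $\langle q,u_a\rangle$ is at most $|q|^2|\mathrm{Cov}_\mu(x)|$, which gives the first claim. Next, $|x_a|^2/N\approx(|y_{0,a}|^2-N_a)/(tN)$ and $|u_a|^2=|x_a|^2-|m_a|^2-2\langle m_a,u_a\rangle$. So $|u_a|^2/N$ is close to a function of $D$, and hence to its conditional mean.

(3) By uniform approximation, we may replace the second $g$ by a function $g'$ equal to $\cos\langle\xi,\cdot\rangle$ or $\sin\langle\xi,\cdot\rangle$. Fix $i$ and put $Y=g(x_{(i)})$. Let $c_{i'}$ be the sign of $\mathrm{Cov}_\mu(Y,g'(x_{(i')}))$, and set $G=N^{-1}\sum_{i'}c_{i'}g'(x_{(i')})$. We must bound $\mathbb E\,\mathrm{Cov}_\mu(Y,G)$.

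Add an observation $y_1=\sqrt\tau\,x+\text{noise}$. This raises the signal-to-noise ratio from $t$ to $t+\tau$. The error in estimating $Y$ is bounded and monotone in that ratio, so averaging over $t$ gives

$$
\mathbb E\big(\mathbb E[Y\mid D,y_1]-\mathbb E[Y\mid D]\big)^2\le C_g\tau/\varepsilon.
$$

The statistic $\hat G=N^{-1}e^{|\xi|^2/2\tau}\sum_{i'}c_{i'}g'(y_{1,(i')}/\sqrt\tau)$ is a function of $(D,y_1)$. Given $(x,D)$, it has mean $G$ and variance $O(1/N)$. Therefore

$$
\begin{aligned}
\mathbb E\,\mathrm{Cov}_\mu(Y,G)&=\mathbb E\big[(\mathbb E[Y\mid D,y_1]-\mathbb E[Y\mid D])\,G\big]+\mathbb E\big[(Y-\mathbb E[Y\mid D,y_1])(G-\hat G)\big]\\
&\le C_g\sqrt{\tau/\varepsilon}+o(1),
\end{aligned}
$$

uniformly in $i$. Let $\tau\to0$. ∎

### A.3 Replicas and the energy of a link

Given $D$, let $X=(x^0,\dots,x^k)$ be independent samples from $\mu$, and put $u^j=x^j-m$. Let

$$
Z_1=\int e^{H_W(x)+\sqrt t\langle y_0,x\rangle-t|x|^2/2}\,p_0(dx).
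$$

Given $t$, the pair $(W,y_0)$ has density $Z_1/Z$ with respect to $\gamma\otimes\mathcal N$. Given $(X,t)$, its density is therefore

$$
f\propto Z^{-1}Z_1^{-k}\exp\sum_{j=0}^k\big(H_W(x^j)+\sqrt t\langle y_0,x^j\rangle\big).
$$

In particular,

$$
\nabla_{W_e}\ln f=\beta_e\Big(\sum_jx_a^jx_b^{j\top}-k\,\mathbb E_\mu[x_ax_b^\top]-\mathbb E_{p(\cdot\mid W)}[x_ax_b^\top]\Big), \tag{12}
$$

and $\ln f$ is $CkN$-Lipschitz in $(W,y_0/\sqrt N)$.

**Lemma 6.** *For every link, $\langle u_a,W_eu_b\rangle/N\approx s_e$.*

*Proof.* Take $k=1$ and drop the index $e$. Put

$$
d=\frac{x^0-x^1}{\sqrt2},\qquad S=\frac{\langle d_a,Wd_b\rangle}N,\qquad S_j=\frac{\langle u_a^j,Wu_b^j\rangle}N.
$$

For a Gaussian link let $T=d_ad_b^\top$ and $c=1$. For a Haar link let $T=\Xi W$, with $\Xi=d_a(Wd_b)^\top-(Wd_b)d_a^\top$, and let $c=(N_a-1)/N$.

For any test function $g(X,W)$ with bounded moments and $|\nabla_Wg|\le C$, integration by parts in $W$ gives

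$$
c\,\mathbb E[gS]=N^{-2}\,\mathbb E\big[g\,\langle\nabla_W\ln f,T\rangle\big]+O(1/N). \tag{13}
$$

In the Gaussian case this is Stein's formula. In the Haar case, let $\partial_{rs}$ be the derivative along $(e_re_s^\top-e_se_r^\top)W$. Sum the identities $\int\partial_{rs}(fg\,\Xi_{rs})=0$ over $r<s$, and use $\sum_{r<s}\partial_{rs}\Xi_{rs}=-(N_a-1)NS$.

For any $x'$,

$$
\langle x_a'x_b'^\top,T\rangle=\langle x_a',d_a\rangle\langle x_b',d_b\rangle-\mathbf 1_{\rm Haar}\,\langle x_a',Wd_b\rangle\langle d_a,Wx_b'\rangle.
$$

By Lemma 5(2), this is $o(N^2)$ when $x'$ is independent of $X$ given $D$. So the last two terms of (12) are negligible in (13). Choose

$$
g=cS-\beta N^{-2}\sum_{j=0,1}\langle x_a^jx_b^{j\top},T\rangle.
$$

Then (13) says that $\mathbb Eg^2\to0$.

By Lemma 5(2) again, $g\approx\frac12(P(S_0)+P(S_1))$, where $P(s)=s-\beta v_av_b$ in the Gaussian case and $P(s)=\alpha_as-\beta(v_av_b-s^2)$ in the Haar case. Since $S_0,S_1$ are i.i.d. given $D$, we have $\mathbb E(P(S_0)+P(S_1))^2\ge2\,\mathbb EP(S_0)^2$. Hence $P(S_0)\approx0$.

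This finishes the Gaussian case. In the Haar case, Cauchy–Schwarz gives $S_0^2\le v_av_b+o(1)$, so $P(S_0)\approx0$ forces $S_0\ge-o(1)$. This selects the root $s_e$. ∎

### A.4 Information carried by the replicas

**Lemma 7.** *For every fixed $k\ge2$,*

$$
I(X;W,y_0\mid t)\le kN\sum_e\mathbb EJ_e+C\sqrt k\,N+o(N).
$$

*Proof.* The information is at most the expected divergence of the law of $(W,y_0)$ given $(X,t)$ from $\gamma\otimes\mathcal N$. By (F1) we may treat one component at a time, conditionally on the others. We still write $f$ for its normalized density. By (10), the component $y_0$ contributes at most $CN\ln k$.

Fix a link and drop its index. Let $\bar x$ be the average of the replicas. Choose an orthonormal basis $c^1,\dots,c^k$ of the vectors in $\mathbb R^{k+1}$ with zero sum, and put $d^l=\sum_jc_j^lx^j=\sum_jc^l_ju^j$. Lemmas 5 and 6 give

$$
\frac{\langle d_a^l,d_a^{l'}\rangle}N\approx v_a\mathbf 1_{l=l'},\qquad\frac{\langle d_a^l,Wd_b^{l'}\rangle}N\approx s\,\mathbf 1_{l=l'}, \tag{14}
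$$

and likewise for $b$. Since $\sum_jx_a^jx_b^{j\top}=(k+1)\bar x_a\bar x_b^\top+\sum_ld_a^ld_b^{l\top}$, we can rewrite (12) as

$$
\nabla\ln f=\beta\sum_ld_a^ld_b^{l\top}+\bar x_aq^\top+q'\bar x_b^\top-\beta\,\Gamma \tag{15}
$$

for some vectors $q,q'$, where

$$
\Gamma=k(m_a-\bar x_a)(m_b-\bar x_b)^\top+k\,\mathrm{Cov}_\mu(x_a,x_b)+\mathbb E_{p(\cdot\mid W)}[x_ax_b^\top].
$$

The vector $\bar x-m$ is an average of conditionally independent centered vectors of norm $O(\sqrt N)$. Thus $\mathbb E|\bar x-m|^4\le CN^2/k^2$. With Lemma 5(1), this gives $\mathbb E|\Gamma|^2\le CN^2$ for large $N$, with $C$ independent of $k$.

**Gaussian link.** Let $\Pi$ be the orthogonal projection onto the matrices of the form $\bar x_aq^\top+q'\bar x_b^\top$. It has rank $O(N)$, and $|\Pi W|^2\le2\|W\|^2$. The marginal density of $\Pi W$ has a $CkN$-Lipschitz logarithm, so by (10) it contributes at most $CN\ln k$.

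Apply (F2) to the remaining coordinates, conditionally on $\Pi W$. By (14) and (15), they contribute at most

$$
\frac{\beta^2}{2N}\,\mathbb E\Big(\Big|\sum_ld_a^ld_b^{l\top}\Big|+|\Gamma|\Big)^2\le kN\,\mathbb EJ+C\sqrt k\,N+o(N).
$$

**Haar link.** To avoid degenerate vectors, put $\hat d_a^l=d_a^l+k^{-1/2}g^l$ with independent standard Gaussian $g^l$. Define $\hat d_b^l$ in the same way with fresh Gaussian vectors, and condition on all these vectors.

Let $G_a$ and $G_b$ be the groups of rotations fixing the $\hat d_a^l$ and the $\hat d_b^l$ respectively. Let $\bar f(W)$ be the average of $f(RWR')$ over $G_a\times G_b$. The divergence to be bounded is

$$
\mathbb E\ln\bar f(W)+\mathbb E\ln\frac{f(W)}{\bar f(W)}. \tag{16}
$$

*First term.* Use positively oriented bases that begin with the Gram–Schmidt orthonormalizations of the $\hat d^l$. By (14), the $k\times k$ corner of $W$ satisfies

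$$
M\approx\rho I,\qquad\rho=\frac{s}{\sqrt{(v_a+\alpha_a/k)(v_b+\alpha_b/k)}}.
$$

The number $\rho$ stays in a compact subset of $[0,1)$, and $-\frac{\alpha_a}2\ln(1-\rho^2)\le J$.

The function $\ln\bar f$ is $CkN$-Lipschitz and is constant on the orbit $O=G_aWG_b$. Fix $r>0$. By (F4), $O^r$ contains every rotation whose corner is within $r'$ of $M$, for some $r'>0$ depending only on $r$ and $k$. On the event $|M-\rho I|\le r'/2$, the density in (F4) then shows that $O^r$ has Haar measure at least $e^{-kNJ-o(N)}$.

The complementary event has probability $o(1)$. On it we use $\ln\bar f\le CkN$, which holds because $\ln f$ oscillates by at most $CkN$ over the group. Apply (9) and let $r\to0$ after $N\to\infty$. The first term of (16) is at most $kN\,\mathbb EJ+o(N)$.

*Second term.* Write $\mathrm{Ent}\,F=\int F\ln F-\int F\ln\int F$. By invariance and (F1), the second term is at most

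$$
\int\big(\mathrm{Ent}_{R\in G_a}f(RW)+\mathrm{Ent}_{R'\in G_b}f(WR')\big)\,dW,
$$

where $dW$ is Haar measure. Transposition exchanges the two parts, so we treat the first. For fixed $W$, apply the chain rule to the density proportional to $f(RW)$ on $G_a$, in three steps.

1. Reveal $RW\bar x_b$. Its component orthogonal to the $\hat d_a^l$ lies on a sphere, which we rescale to radius one. Two unit vectors at distance $r$ differ by a rotation at distance $\sqrt2\,r$ from the identity. So the marginal density has a $CkN$-Lipschitz logarithm, and by (10) this step costs at most $CN\ln k$. If the component vanishes, there is nothing to reveal.
2. The matrix now has the form $R_1W_1$, where $W_1$ is fixed and $R_1$ ranges over the rotations fixing the $\hat d_a^l$ and $W_1\bar x_b$. Reveal $R_1^{-1}\bar x_a$. By the same argument this costs at most $CN\ln k$.
3. Call the current matrix $W$ again. It now ranges over a left orbit of the rotations fixing the $\hat d_a^l$, $\bar x_a$ and $W\bar x_b$. Let $P$ project onto the orthogonal complement of these vectors. The gradient of $\ln f$ along the orbit has norm at most $|P(\nabla\ln f)W^\top P|$.

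In the last expression the two middle terms of (15) vanish, and $Pd_a^l=-k^{-1/2}Pg^l$. Averaging over all the conditionings restores the original joint law. By (F2), step 3 therefore costs at most

$$
\frac CN\,\mathbb E\Big[\frac1k\Big|\sum_lg^ld_b^{l\top}\Big|^2+|\Gamma|^2\Big]\le CN.
$$

So the second term of (16) is at most $CN\ln k$. Summing over the links proves the lemma. ∎

### A.5 Divergence from a product measure

Fix a small $\delta$ with $1/\delta$ an integer. Round the coordinates of $x$ independently to one of the two neighboring points of $\delta\mathbb Z$, with the probabilities that preserve the mean. Let $z$ be the result modulo $1/\delta$.

Each $z_{(i)}$ takes finitely many values, and the probability of each value is a continuous periodic function of $x_{(i)}$. Let $\nu$ be the law of $z$ given $D$, with site marginals $\nu_i$.

**Lemma 8.** *We have* $\ \mathbb E\,\mathrm{KL}\big[\nu\,\Vert\bigotimes_i\nu_i\big]\le N\sum_e\mathbb EJ_e+o(N)$.

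*Proof.* Write $\mathrm H$ for Shannon entropy. Round the replicas independently to obtain $\mathbf z=(z^0,\dots,z^k)$. By data processing,

$$
(k+1)\,\mathbb E\,\mathrm H(\nu)=\mathrm H(\mathbf z\mid D)\ge\mathrm H(\mathbf z\mid t)-I(X;W,y_0\mid t). \tag{17}
$$

Fix $\eta>0$ and take the classes of Assumption 2. Let $\sigma$ preserve the classes and be even on each of them. The laws $\gamma$ and $\mathcal N$ are invariant under the induced permutations of coordinates. Hence replacing $p_0$ by $\sigma_\#p_0$ turns the law of $X$ into that of $\sigma X$. This replacement changes each of the $k+1$ factors $p_0$, and each of the $k+1$ partition functions, by a factor at most $e^{\eta N}$. Each value of $\mathbf z$ therefore has conditional probability at most $e^{2(k+1)\eta N}$ divided by the size of its orbit.

For a class $c$ with $n_c$ sites, let $\hat\nu_c$ be the empirical law of the words $(z_{(i)}^0,\dots,z_{(i)}^k)$, $i\in c$. The orbit has size at least $2^{-\ell}$ times a product of multinomial coefficients. Stirling's formula gives

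$$
\mathrm H(\mathbf z\mid t)\ge\mathbb E\sum_cn_c\mathrm H(\hat\nu_c)-2(k+1)\eta N-o(N).
$$

Given $D$, consider the indicators of a fixed word at two distinct sites. Their covariance is bounded by a sum of $k+1$ absolute covariances of the kind in Lemma 5(3). Hence

$$
\frac{n_c}N\,\hat\nu_c\approx\frac1N\sum_{i\in c}\nu_i^{\otimes(k+1)}.
$$

By continuity and concavity of entropy,

$$
\mathbb E\sum_cn_c\mathrm H(\hat\nu_c)\ge(k+1)\,\mathbb E\sum_i\mathrm H(\nu_i)-o(N).
$$

Combining this with (17) and Lemma 7 yields

$$
\mathbb E\Big[\sum_i\mathrm H(\nu_i)-\mathrm H(\nu)\Big]\le N\sum_e\mathbb EJ_e+\frac{CN}{\sqrt k}+2\eta N+o(N).
$$

Let $\eta\to0$ and $k\to\infty$. ∎

### A.6 Replacing the matrices

**A finite description of the marginals.** Let $m'$ be $m$ rounded to the grid $\delta\mathbb Z$. For each site, choose a law $\pi_i$ with $\nu_i\le(1+\delta^6)\pi_i$, from a finite set depending only on $\delta$ and the type. To do so, round the probabilities up to a fine grid and renormalize. Put $\pi=\bigotimes_i\pi_i$ and $\theta=(m',\pi)$. Then $\theta$ is a function of $\boldsymbol\mu$ and takes at most $e^{C_\delta N}$ values.

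Let $u'=u'(\theta,z)$ be the representative of $z-m'$ with coordinates in $(-\frac1{2\delta},\frac1{2\delta}]$. Coordinatewise, $|u'|\le|u|+2\delta$, and $|u'-u|\le2\delta$ unless $|u|\ge1/(4\delta)$. The fourth moments in Lemma 5(1) give

$$
|u'|^2\le CN,\qquad\mathbb E|u'-u|^2\le C\delta^2N. \tag{18}
$$

The coordinates of $u'$ have fourth moments bounded uniformly in $\delta$. This remains true if $z$ is drawn from $\pi$, because $\pi_i$ and $\nu_i$ are within $\delta^6$ in total variation.

**A truncation.** Fix $K'>K$ such that $|u'|^2\le K'N$ in (18). From now on, the argument of $\gamma_u$ is first projected onto the ball of radius $\sqrt{K'N}$. We remove this convention at the end.

**The new matrices.** The law of $W$ given $\theta$ has expected divergence $I(W;\theta)\le C_\delta N$ from $\gamma$. By (F2) we can generate, from $(\theta,W)$ and fresh randomness, matrices $W'\sim\gamma$ that are *independent of $\theta$* and satisfy $\mathbb E|W-W'|^2\le C_\delta$.

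Given $(D,W')$, the signal still has law $\mu$. By Lemma 5(1),

$$
\big|\mathbb E[H_{W'}(u)-H_W(u)]\big|\le\sum_e\beta_e\,\mathbb E\big[|W_e'-W_e|\,|\mathrm{Cov}_\mu(x)|\big]=o(N). \tag{19}
$$

Let $Q_\theta$ be the law under which $z\sim\pi$ and the matrices are drawn from $\gamma_{u'(\theta,z)}$. Define

$$
\mathcal K=\mathbb E\ln\frac{\nu(z)}{\pi(z)\,e^{H_{W'}(u')-A(u')}}.
$$

By (18) and Lemma 4, replacing $u'$ by $u$ in the exponent changes $\mathcal K$ by at most $C\delta N$. By (19), (11) and Lemmas 5 and 6,

$$
\mathbb E[H_{W'}(u)-A(u)]=N\sum_e\mathbb EJ_e+o(N).
$$

This cancels the bound of Lemma 8, and so

$$
\mathcal K\le C\delta N+o(N). \tag{20}
$$

Since $W'\sim\gamma$ is independent of $\theta$, Bayes' rule splits $\mathcal K$ into two nonnegative terms:

$$
\mathcal K=\mathbb E\,\mathrm{KL}\big[\nu\,\Vert\,Q_\theta(z\mid W')\big]+\mathbb E\,\mathrm{KL}\big[\gamma\,\Vert\,Q_\theta(W)\big]. \tag{21}
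$$

By convexity, the law of $(z,W')$ given $\theta$ has expected divergence at most $\mathcal K$ from $Q_\theta$. The chain rule in the other order gives

$$
\mathbb E\,\mathrm{KL}\big[\mathrm{law}(z\mid\theta)\,\Vert\,\pi\big]+\mathbb E\,\mathrm{KL}\big[\mathrm{law}(W'\mid\theta,z)\,\Vert\,\gamma_{u'}\big]\le\mathcal K. \tag{22}
$$

### A.7 Conclusion

Call a quantity *small* if it tends to zero as $N\to\infty$ and then $\delta\to0$, uniformly in $\varphi$.

**A continuity bound.** Let $Q$ be any mixture of laws of pairs $(W,y)$ of the form $\gamma_u\otimes\mathrm{law}(\varphi(x)+\text{noise})$. Its log-density $\Lambda_Q$ with respect to $\gamma\otimes\mathcal N$ is $CN$-Lipschitz for the distance $|W-W'|+|y-y'|/\sqrt N$. If a law $P$ can be coupled with $Q$ at mean distance $r$, then

$$
\mathrm{KL}[P\Vert\gamma\otimes\mathcal N]\ge\mathbb E_P\Lambda_Q,\qquad\big|\mathbb E_P\Lambda_Q-\mathrm{KL}[Q\Vert\gamma\otimes\mathcal N]\big|\le CNr. \tag{23}
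$$

If $P$ is also such a mixture, we can exchange their roles. The two divergences then differ by at most $CNr$.

Define

$$
F(\varphi)=\mathbb E\,\mathrm{KL}[\mathrm{law}(y\mid D)\Vert\mathcal N],\qquad\tilde F(\varphi)=\mathbb E\,\mathrm{KL}[\mathrm{law}(\tilde W,\tilde y\mid\boldsymbol\mu)\Vert\gamma\otimes\mathcal N].
$$

The chain rule gives

$$
\begin{aligned}
I(x;y\mid D)&=\tfrac12\mathbb E|\varphi(x)|^2-F(\varphi),\\
I(\tilde x;\tilde y\mid\tilde W,\boldsymbol\mu)&=\tfrac12\mathbb E|\varphi(\tilde x)|^2-\tilde F(\varphi)+\tilde F(0).
\end{aligned} \tag{24}
$$

Set $y'=\varphi(m'+u')+\text{noise}$, and extend $Q_\theta$ by the same rule. Let $\Lambda_\theta$ be the log-density of its $(W,y)$ marginal. We compare $F$ and $\tilde F$ in four steps.

**Step 1: rounding the signal.** Let $F'=\mathbb E\,\mathrm{KL}[\mathrm{law}(y'\mid D)\Vert\mathcal N]$. Apply (23) conditionally on $D$, to mixtures with $u=0$. By (18), $|F(\varphi)-F'|\le C\delta N$.

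**Step 2: using the planted likelihood.** We have

$$
F'-\mathbb E\Lambda_\theta(W',y')=\mathbb E\,\mathrm{KL}\big[\mathrm{law}(y'\mid D)\,\Vert\,Q_\theta(y\mid W')\big]+\mathbb E\,\mathrm{KL}\big[\gamma\,\Vert\,Q_\theta(W)\big].
$$

By (21) and data processing, this lies in $[0,\mathcal K]$.

**Step 3: passing to the planted law.** By (22), (20) and (F3), we can couple $z$ with $z''\sim\pi$, given $\theta$, so that on average at most $C\sqrt\delta N+o(N)$ sites differ. We generate $z''$ from $(\theta,z)$ and fresh randomness. Put $u''=u'(\theta,z'')$. Cauchy–Schwarz and the fourth moments give

$$
\mathbb E|u'-u''|^2\le C\delta^{1/4}N+o(N).
$$

Now use Lemma 4 twice, with the concavity of $\omega$. By (22), $W'$ can be coupled with a sample of $\gamma_{u'}$ at mean distance at most $\omega(\mathcal K/N)$. That sample can be coupled with one of $\gamma_{u''}$ at mean distance at most $\omega(C\,\mathbb E|u'-u''|/\sqrt N)$.

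Use the same measurement noise on both sides. Then $(W',y')$ is coupled with $Q_\theta$ at small mean distance. By (23), $\big|\mathbb E\Lambda_\theta(W',y')-\mathbb E\,\mathbb E_{Q_\theta}\Lambda_\theta\big|/N$ is small.

**Step 4: undoing the rounding.** Given $\boldsymbol\mu$, round $\tilde x$ as in Section A.5. The result has law $\bigotimes_i\nu_i$. Changing each site with probability at most $\delta^6$ turns this law into $\pi$, at mean squared cost at most $C\delta^4N$. The second bound in (18) involves only one-site marginals, so it also applies to $\tilde x$.

Lemma 4 now couples $Q_\theta$ with the law of $(\tilde W,\tilde y)$ given $\boldsymbol\mu$, at small mean distance. Both are mixtures of the kind considered in (23). Hence $\big|\mathbb E\,\mathbb E_{Q_\theta}\Lambda_\theta-\tilde F(\varphi)\big|/N$ is small.

Neither $F$ nor $\tilde F$ depends on $\delta$. The four steps therefore give

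$$
\sup_\varphi|F(\varphi)-\tilde F(\varphi)|=o(N). \tag{25}
$$

The same couplings show that $\mathbb E|\varphi(x)|^2-\mathbb E|\varphi(\tilde x)|^2=o(N)$, uniformly in $\varphi$.

**Removing the truncation.** Put $\tilde u=\tilde x-m$. Given $\boldsymbol\mu$, the variable $|\tilde u|^2/N$ has mean at most $K$, and its expected conditional variance is $O(1/N)$. So the event $|\tilde u|^2>K'N$ has probability $o(1)$.

Conditioning on the indicator of this event changes $\tilde F$ by at most $\ln2$, with or without truncation. Off the event, the two models coincide. On it, convexity bounds the contribution by the expectation of $C(N+|\tilde u|^4/N)$ over the event. This is $o(N)$, because $|\tilde u|^2/N$ has bounded moments. So (25) holds without truncation.

Since $F(0)=0$, equation (25) gives $\tilde F(0)=o(N)$, which is (7). Then (24) gives (5), and (3) gives (6). ∎

## Appendix B. Proof of Theorem 3

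Fix deterministic marginals supported in a fixed cube. In the planted model, subtracting the known mean leaves the observations

$$
\sqrt N\,\tilde W_e=\frac{\beta_e}{\sqrt N}\,\tilde u_a\tilde u_b^\top+\text{noise},\qquad\sqrt{\lambda_a}\,\tilde u_a+\text{noise}.
$$

Let $Nf_N(\lambda)$ be the divergence of their joint law from pure noise. Put

$$
\psi_N(h)=\tfrac12\langle h,v\rangle-\mathcal I(h),\qquad\psi_N^*(r)=\sup_{h\ge0}\big\{\tfrac12\langle h,r\rangle-\psi_N(h)\big\}=\mathcal I^*(v-r).
$$

The function $\psi_N$ is convex and nondecreasing, and $\psi_N^*(r)=\infty$ unless $r\le v$. We claim that, uniformly over the marginals,

$$
f_N(\lambda)=\sup_{r\ge0}\Big\{\tfrac12\langle\lambda,r\rangle+\tfrac12\sum_e\beta_e^2r_ar_b-\psi_N^*(r)\Big\}+o(1). \tag{26}
$$

We use Theorem 1.1 of Chen, Mourrat and Xia (2022) in the quadratic case. It concerns a random $n\times d$ matrix $\mathsf X$ with $|\mathsf X|^2\le nd$, observed in Gaussian noise through $\sqrt{2s/n}\,\mathsf X^{\otimes2}\mathsf A$ and $\mathsf X\sqrt{2h}$. Its two hypotheses are:

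- the mean free energy at $s=0$ converges to a $C^1$ function $\psi(h)$;
- the free energy concentrates in $L^2$, uniformly on compact sets of $(s,h)$.

Its conclusion is that the mean free energy converges to

$$
\sup_{h''}\inf_{h'}\big\{h''\cdot(h-h')+\psi(h')+s\,(\mathsf A\mathsf A^\top)\cdot h''^{\otimes2}\big\},
$$

where $h',h''$ range over positive semidefinite matrices.

Place a fixed multiple of $\tilde u_a$ in column $a$ of $\mathsf X$, on its own block of rows. Let $\mathsf A$ have one column for each link, selecting the pair $(a,b)$ with weight proportional to $\beta_e$. Then $\psi$ and the last term depend only on diagonal entries, so the optimization reduces to diagonal matrices.

To prove (26), it suffices to prove it along a subsequence of any given sequence of marginals. Since the coordinates are bounded, the first and second derivatives of $\psi_N$ are uniformly bounded. So along a subsequence $\psi_N$ converges locally uniformly to a $C^1$ function $\psi$.

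Changing one site of the signal changes the log-partition function by $O(1)$, and that function is $O(\sqrt N)$-Lipschitz in the noise. The Efron–Stein and Gaussian Poincaré inequalities give variance $O(1/N)$ for the free energy. The free energy is also locally $\frac12$-Hölder in $(s,h)$, with a constant bounded in $L^2$. A finite net makes the concentration locally uniform.

The cited theorem thus gives (26) with $\psi^*$ in place of $\psi_N^*$. By Wijsman's theorem, $\psi_N^*$ epi-converges to $\psi^*$ (Rockafellar and Wets, 1998, Theorem 11.34). The relevant $r$ lie in a fixed compact set. Also, replacing $r$ by its positive part does not change $\psi_N^*(r)$, because $\psi_N$ is nondecreasing. So the suprema converge, which proves (26).

Substituting $w=v-r$ in (26) gives

$$
\tfrac12\langle\lambda,v\rangle-f_N(\lambda)=\min_{0\le w\le v}\Phi_\lambda(w)+o(1).
$$

As in (24), the planted information divided by $N$ is $\mathbb E[\frac12\langle\lambda,v\rangle-f_N(\lambda)+f_N(0)]$. By (7), $\mathbb Ef_N(0)\to0$. The denoising map agrees on the cube with an admissible map, so (5) gives the first statement and (3) gives the second. Finally, $f_N(0)\ge0$ and $f_N(0)=-\min\Phi_0+o(1)$, which gives the third. ∎

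## References

- D. Achlioptas and A. Coja-Oghlan. Algorithmic barriers from phase transitions. *FOCS*, 2008.
- A. Auffinger and A. Jagannath. On spin distributions for generic $p$-spin models. *J. Stat. Phys.*, 2019. arXiv:1802.07291.
- A. Baker, B. Aubin, F. Krzakala and L. Zdeborová. Tree-AMP: compositional inference with tree approximate message passing. arXiv:2004.01571, 2020.
- D. Bakry, I. Gentil and M. Ledoux. *Analysis and Geometry of Markov Diffusion Operators*. Springer, 2014.
- J. Barbier, F. Krzakala, N. Macris, L. Miolane and L. Zdeborová. Optimal errors and phase transitions in high-dimensional generalized linear models. *PNAS*, 2019.
- J. Boursier and J.-C. Mourrat. Free energy of non-convex multi-species Ising spin glasses with external fields. arXiv:2610.18350, 2026.
- H.-B. Chen, V. Issa and J.-C. Mourrat. Free energy of non-convex multi-species spin glasses with centered Ising spins. arXiv:2606.16636, 2026.
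- H.-B. Chen, J.-C. Mourrat and J. Xia. Statistical inference of finite-rank tensors. *Ann. H. Lebesgue*, 2022. arXiv:2104.05360.
- H.-B. Chen and J. Xia. Free energy of multi-layer generalized linear models. arXiv:2108.12615, 2021.
- W.-K. Chen, D. Panchenko and E. Subag. Generalized TAP free energy. *Comm. Pure Appl. Math.*, 2023.
- A. V. Dell'Abate and L. Budzynski. Bayesian inference with structured signal: static replica symmetry breaking on the Nishimori line in the planted spin glass. arXiv:2608.02373, 2026.
- M. L. Eaton. *Group Invariance Applications in Statistics*. IMS, 1989.
- A. El Alaoui and A. Montanari. An information-theoretic view of stochastic localization. *IEEE Trans. Inf. Theory*, 2022.
- A. El Alaoui, A. Montanari and M. Sellke. Sampling from the Sherrington–Kirkpatrick Gibbs measure via algorithmic stochastic localization. *FOCS*, 2022.
- R. Eldan. Taming correlations through entropy-efficient measure decompositions with applications to mean-field approximation. *Probab. Theory Relat. Fields*, 2020.
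- M. Gabrié, A. Manoel, C. Luneau, J. Barbier, N. Macris, F. Krzakala and L. Zdeborová. Entropy and mutual information in models of deep neural networks. *NeurIPS*, 2018.
- D. Ghio, Y. Dandi, F. Krzakala and L. Zdeborová. Sampling with flows, diffusion, and autoregressive neural networks from a spin-glass perspective. *PNAS*, 2024.
- D. Guo, S. Shamai and S. Verdú. Mutual information and minimum mean-square error in Gaussian channels. *IEEE Trans. Inf. Theory*, 2005.
- F. Krzakala and L. Zdeborová. Hiding quiet solutions in random constraint satisfaction problems. *Phys. Rev. Lett.*, 2009.
- K. Marton. A simple proof of the blowing-up lemma. *IEEE Trans. Inf. Theory*, 1986.
- E. Meckes. *The Random Matrix Theory of the Classical Compact Groups*. Cambridge University Press, 2019.
- A. Montanari. Estimating random variables from random sparse observations. *Eur. Trans. Telecommun.*, 2008.
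- T. Plefka. Convergence condition of the TAP equation for the infinite-ranged Ising spin glass model. *J. Phys. A*, 1982.
- Y. Polyanskiy and Y. Wu. Wasserstein continuity of entropy and outer bounds for interference channels. *IEEE Trans. Inf. Theory*, 2016.
- G. Reeves. Additivity of information in multilayer networks via additive Gaussian noise transforms. arXiv:1710.04580, 2017.
- R. T. Rockafellar and R. J.-B. Wets. *Variational Analysis*. Springer, 1998.
- E. Subag. Free energy landscapes in spherical spin glasses. arXiv:1804.10576, 2018.
- D. J. Thouless, P. W. Anderson and R. G. Palmer. Solution of "Solvable model of a spin glass". *Phil. Mag.*, 1977.
- E. W. Tramel, A. Drémeau and F. Krzakala. Approximate message passing with restricted Boltzmann machine priors. *J. Stat. Mech.*, 2016. arXiv:1502.06470.
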